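# The Depth Cost of Universal Approximation by Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Transformer applies one set of weights to contexts of every length. Universality theorems show that such a model can approximate order-dependent maps, but they leave open how many layers it needs when tokens are not given their normalized positions. We answer this question for arbitrary token sequences and Wasserstein-Lipschitz targets. With unrestricted width, the optimal worst-case error of $L$ layers, uniformly over context lengths, is $\exp(-\exp(\Theta(L)))$. Thus $\Theta(\log\log(1/\varepsilon))$ layers are necessary and sufficient for accuracy $\varepsilon$. The upper bound uses only uniform attention and does not depend on the token dimension. Its proof reduces the ambiguity of a deep memory to a question about algebraic integers, which is answered by Dimitrov's theorem on the Schinzel–Zassenhaus conjecture. The lower bound holds for a single linear statistic. It allows real weights, arbitrary continuous feedforward maps, sinusoidal and rotary encodings, ALiBi, and sliding windows. We also prove a finite-length lower bound for models whose weights depend on the context length.

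## 1. Introduction

Language models make predictions from contexts whose length is not fixed in advance, and these predictions depend on the order of the tokens. Causal masking already carries some information about order. Decoders trained without positional encodings acquire positional information (Haviv et al., 2022), and one attention layer can compute $1/i$ at position $i$ from a marked first token (Kazemnejad et al., 2023). This signal fades on long contexts, as does the influence of any single earlier token (Hahn, 2020).

Approximation theory has treated Transformers both at a fixed length (Yun et al., 2020) and uniformly over lengths. The latter approach regards attention as a function of an empirical measure (Vuckovic et al., 2021; Sander et al., 2022; Castin et al., 2024). Furuya et al. (2025) prove that deep causal Transformers of fixed embedding dimension are universal on contexts that are Lipschitz in time. Their theorem gives no bound on depth, and they propose Wasserstein smoothness as a route to a quantitative theory. Furuya et al. (2026) obtain universality with one attention block for token sequences that share a modulus of continuity. A one-block construction needs positional input, since one block cannot otherwise see the order of the earlier tokens.

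Lower bounds on depth have been proved under resource restrictions. Sanford et al. (2024) give a conditional bound for models of limited size, and Chen et al. (2024) prove an unconditional depth–width trade-off. Yang et al. (2025) establish a depth hierarchy for Transformers that round to fixed precision outside attention. However, these results do not determine the approximation error of real-valued models of unrestricted width. We therefore ask: how many causal layers are needed to approximate a Lipschitz map to accuracy $\varepsilon$ on all contexts of all lengths?

We study the information that $L$ layers retain about a long context. The first layer has access to the empirical measure of each prefix. The second has access to the empirical measure of those measures, and so on. The problem then becomes one of determining how different two contexts can be when these iterated measures agree. We obtain three results.

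- We prove that $L$ layers of uniform attention attain error at most $7\exp(-2^{L/20-3})$ for every $1$-Lipschitz target. No regularity of the token sequence is assumed.
- We prove that every $L$-layer Transformer has error at least $10^{-4\cdot 13^L}$ on a position-weighted mean. The two bounds determine the optimal depth up to a constant factor.
- We extend the lower bound to length-dependent weights, for models without positional encodings. At length $n$, polynomially small error requires $\Omega(\log\log n)$ layers unless the product of the layerwise Lipschitz constants is at least $n^{1-o(1)}$.

**Notation.** The token space $\mathcal Z\subset\mathbb R^d$ is compact and has diameter one. For a compact metric space $S$, we give the space $\mathcal P(S)$ of probability measures the weak topology. We write $\mathrm{TV}(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|$, and $W_1$ denotes the $1$-Wasserstein distance. The ground metric on $[0,1]\times\mathcal Z$ is $|t-t'|+\|z-z'\|$. We fix $z_0,z_1\in\mathcal Z$ at distance one and identify them with $0$ and $1$ when discussing binary inputs. Logarithms are natural.

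## 2. Approximation Model for Contexts of Arbitrary Length

A context is a sequence $x=(x_1,\dots,x_n)\in\mathcal Z^n$ with $n\ge1$. A target is a real function $F$ on the set of all contexts. Every prefix is itself a context, so it is enough to consider the output at the last position.

**Definition 1 (Context distance).** For contexts $x$ and $y$ of lengths $n$ and $n'$, let
$$
\mu_x:=\frac1n\sum_{i=1}^n\delta_{(i/n,\,x_i)},\qquad 
\mathsf d(x,y):=W_1(\mu_x,\mu_y)+\|x_n-y_{n'}\|.
$$

The measure $\mu_x$ is the space-time lifting used by Castin et al. (2024) and Furuya et al. (2025). The coordinate $i/n$ enters the definition of the target class, but it is not an input to the network. A basic $1$-Lipschitz target is
$$
F_\star(x):=\frac1n\sum_{i=1}^n\frac in\,\|x_i-z_0\|.
$$
On binary contexts, $F_\star$ is a linear statistic that gives more weight to recent tokens.

**Relation to models with normalized positions.** If $i/n$ is appended to each token, one layer can form $\int\varphi\,d\mu_x$ for any continuous $\varphi$. The Stone–Weierstrass theorem then gives arbitrary accuracy at depth one. This input, however, requires the final length to be known when each token is processed. Our results measure the cost of doing without it.

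## 3. Transformer Architecture

The lower bound is proved for a large class of models, and the upper bound for a small subclass.

**General causal Transformers.** Fix a point $\theta$ of a finite-dimensional torus $\mathbb T$. The embedding at position $i$ is $h_i^0=E(x_i,\mathbf 1\{i=1\},i\theta)$, where $E$ is continuous. The indicator plays the role of a beginning-of-sequence token. An attention head computes
$$
a_i=\frac{\sum_{j\le i}\kappa(i-j)\,e^{S(h_i,h_j)}\,V(h_j)}{\sum_{j\le i}\kappa(i-j)\,e^{S(h_i,h_j)}}.
\tag{1}
$$
Here $S$ and $V$ are continuous. The sequence $\kappa\ge0$ satisfies $\kappa(0)>0$ and is either summable or convergent to a positive limit. A layer applies a continuous map to $h_i$ and the outputs of finitely many heads. The prediction is a linear function of $h_n^L$.

We write $\mathcal T_L$ for the class of such models with $L$ layers. All dimensions and parameters are arbitrary, but they do not depend on $n$. The phase $i\theta$ can be carried in the hidden state, which covers sinusoidal and rotary encodings. Summable $\kappa$ covers ALiBi and sliding windows, and convergent $\kappa$ covers bucketed relative biases. Layer normalization with a positive regularizer is also included.

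**Plain causal Transformers.** In the subclass $\mathcal T_L^0$, the embedding is a ReLU network applied to $(x_i,\mathbf 1\{i=1\})$. Each layer has the form
$$
\tilde h_i=h_i+\frac1i\sum_{j\le i}Wh_j,\qquad h_i'=\tilde h_i+\mathrm{MLP}(\tilde h_i),
$$
where the MLP has one hidden ReLU layer. This is a standard single-head block with zero query and key matrices.

For a model class $\mathcal T$, set
$$
\mathrm{Err}(F,\mathcal T):=\inf_{T\in\mathcal T}\ \sup_{n\ge1}\ \sup_{x\in\mathcal Z^n}|F(x)-T(x)|.
$$

## 4. Iterated Prefix Measures

We describe limits of long contexts in the logarithmic time $s=\log(i/n)$.

**Definition 2 (Streams and memories).** A *stream* is a measurable map $X:\mathbb R\to\mathcal P(\mathcal Z)$. Let $\mathcal M_0$ be a point and $\mathcal M_{j+1}:=\mathcal M_j\times\mathcal P(\mathcal Z\times\mathcal M_j)$. The *memories* $M_j(s)\in\mathcal M_j$ of $X$ are defined by
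$$
m_{j+1}(s):=\int_{-\infty}^s e^{u-s}\,X(u)\otimes\delta_{M_j(u)}\,du,\qquad M_{j+1}(s):=(M_j(s),m_{j+1}(s)).
$$
We write $\bar m_{j+1}$ for the $\mathcal M_j$-marginal of $m_{j+1}$, and use superscripts to indicate the stream. The measure $\mu_X$ on $[0,1]\times\mathcal Z$ is $dt\otimes X(\log t)$.

The first memory $M_1=m_1\in\mathcal P(\mathcal Z)$ is the token distribution of a prefix. Streams over a finite alphabet are the word limits of Hàn et al. (2021) after a change of time. The memories are causal analogues of the iterated degree measures used for graph limits and message passing (Grebík and Rocha, 2022; Böker et al., 2023).

**Theorem 1 (Equal memories force close streams).** Let $r\ge0$ be an integer and $L\ge20(r+1)$. If $M_L^X(0)=M_L^Y(0)$, then
$$
\sup_{s\le0}\ e^s\,\mathrm{TV}\big(m_1^X(s),m_1^Y(s)\big)\le2\exp(-2^r),
\qquad 
W_1(\mu_X,\mu_Y)<7\exp(-2^{r-1}).
$$

The memory $m_{j+1}$ records how much time $M_j$ spends in each state. Information about order can be lost when $M_j$ returns to an earlier state. Unless the stream is periodic, such a return forces shorter returns at lower levels. A geometric argument shows that return times halve from one level to the next. An arithmetic argument shows that, every nine levels, they are raised to the power $3/2$ up to a constant. The proof is in Appendix A.2.

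A *binary step stream* is a left-continuous step function with values in $\{\delta_{z_0},\delta_{z_1}\}$ and finitely many jumps on each bounded interval.

**Theorem 2 (Separated streams with equal memories).** For every $L\ge1$ there are binary step streams $X$ and $Y$ such that $X(0)=Y(0)$, $M_L^X(0)=M_L^Y(0)$, and
$$
\int_{-\infty}^0e^{2s}\big(X(s)-Y(s)\big)\,ds\ \ge\ 2\cdot10^{-4\cdot13^L}.
$$
Their constant pieces have length at least $10^{-2\cdot13^L}$.

Theorem 2 shows that the doubly exponential decay in Theorem 1 has the correct form. The construction assembles returns at each level from returns at the level below, with a polynomial loss in length. The proof is in Appendix A.3.

## 5. Depth–Accuracy Bounds for Causal Transformers

For a target $F$, let $\omega_F(\delta):=\sup\{|F(x)-F(y)|:\mathsf d(x,y)\le\delta\}$.

**Theorem 3 (Approximation error at depth $L$).** Let $L\ge1$ and $\varepsilon_L:=7\exp(-2^{L/20-3})$.

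*(i) Upper bound.* Every bounded target satisfies $\mathrm{Err}(F,\mathcal T_L^0)\le\omega_F(\varepsilon_L)$.

*(ii) Lower bound.* Every $T\in\mathcal T_L$ satisfies
$$
\liminf_{n\to\infty}\ \max_{x\in\{z_0,z_1\}^n}|F_\star(x)-T(x)|\ \ge\ 10^{-4\cdot13^L}.
$$

The resolution $\varepsilon_L$ depends on neither the target nor the token dimension. In part (ii), two contexts of each length witness the bound for all models of depth $L$. The proof is in Appendix A.4. Since $\mathsf d\le3$, Lipschitz targets are bounded, and we obtain the following.

**Corollary 4 (Optimal depth).** For either $\mathcal T=\mathcal T_L^0$ or $\mathcal T=\mathcal T_L$,
$$
10^{-4\cdot13^L}\ \le\ \sup_{F\ 1\text{-Lipschitz}}\mathrm{Err}(F,\mathcal T)\ \le\ 7\exp(-2^{L/20-3}).
$$
Hence the least depth that approximates every $1$-Lipschitz target to accuracy $\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. The same order is necessary and sufficient for $F_\star$ alone.

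No fixed depth is universal, but the required depth grows very slowly. Learned attention scores, additional heads, and the positional schemes of Section 3 change it by at most a constant factor. By Theorem 3(i), the same order of depth suffices for Hölder targets of any fixed positive exponent.

## 6. Finite Contexts and Length-Dependent Weights

We now fix $n$ and allow the model to depend on it. Large weights can then amplify $1/i$ into $n/i$, so a restriction on sensitivity is needed.

**Assumption 1 (Lipschitz layers).** There are compact Euclidean sets $H_0,\dots,H_L$, with $H_L\subset\mathbb R$, and maps $f_0:\mathcal Z\times\{0,1\}\to H_0$ and $f_\ell:\mathcal P(H_{\ell-1})\times H_{\ell-1}\to H_\ell$, such that
$$
h_i^0=f_0(x_i,\mathbf 1\{i=1\}),\qquad h_i^\ell=f_\ell\Big(\frac1i\sum_{j\le i}\delta_{h_j^{\ell-1}},\ h_i^{\ell-1}\Big),\qquad T(x)=h_n^L.
$$
Each $f_\ell$ is $K_\ell$-Lipschitz for the sum of the distances in its two arguments, with $W_1$ used for measures.

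Softmax blocks without positional encodings have this joint Lipschitz property on compact sets. See Vuckovic et al. (2021) and the layerwise stability lemma of Liu et al. (2026).

**Theorem 5 (Finite-length lower bound).** Let $n\ge2$, suppose Assumption 1 holds, and put $K:=\max\{1,\prod_{\ell=0}^LK_\ell\}$. Then
$$
\max_{x\in\{z_0,z_1\}^n}|F_\star(x)-T(x)|\ \ge\ 10^{-4\cdot13^L}-\frac{3K\,10^{2\cdot13^L}(3+\log n)^L}{n}.
$$

If $K\le n^{1-\gamma}$ for a fixed $\gamma>0$ and $13^L\le\sqrt{\log n}$, the right side is $n^{-o(1)}$. Error $n^{-c}$ therefore requires $\Omega(\log\log n)$ layers, whatever the width. The proof is in Appendix A.5.

## 7. Conclusion

We determined the depth that causal Transformers need to approximate Lipschitz maps uniformly over context lengths. The answer, $\Theta(\log\log(1/\varepsilon))$, reflects how much information about order survives $L$ rounds of prefix averaging.

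**Limitations.** The upper bound uses compactness and does not bound the width or the weights. The bases $2^{1/20}$ and $13$ do not match. Theorem 3(ii) does not cover hard attention, logits that grow with position, or encodings built from $\log i$. The results concern representation and do not address training.

## Appendix A. Technical Lemmas and Proofs

### A.1 Loops and Visit Times

For $a<b$, Definition 2 gives
$$
e^b\,m_{j+1}(b)=e^a\,m_{j+1}(a)+\int_a^be^u\,X(u)\otimes\delta_{M_j(u)}\,du.
\tag{2}
$$
We use four elementary facts.

1. We have $\mathrm{TV}(m_j(a),m_j(b))\le1-e^{a-b}$. In particular, all memories are continuous.
2. The state $M_j(a)$ and the input on $[a,b]$ determine $M_j$ on $[a,b]$. We may therefore run an input from any state in $\mathcal M_j$, and splice two inputs at a common state.
3. The path $m_1$ determines the input almost everywhere, by differentiation of (2).
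4. The support of $\bar m_{j+1}(s)$ is the closure of $M_j((-\infty,s])$.

A *$j$-loop* based at $p\in\mathcal M_j$ is an input on an interval $[0,a]$, $a>0$, that takes $p$ back to $p$. We call $a$ its length.

**Lemma 6 (Periodic extension).** Along a $j$-loop of length $a$,
$$
m_{i+1}(0)=\frac1{e^a-1}\int_0^ae^u\,X(u)\otimes\delta_{M_i(u)}\,du\qquad(i<j).
\tag{3}
$$
In particular, $\bar m_{i+1}(0)$ has support $M_i([0,a])$. The stream obtained by repeating the input periodically has the same path $M_j$ on $[0,a]$.

*Proof.* Equation (3) is (2) with $m_{i+1}(a)=m_{i+1}(0)$. The periodic stream has periodic memories, so it also satisfies (3). If the two paths $M_i$ agree, then (3) and (2) show that the two paths $M_{i+1}$ agree. The claim follows by induction. ∎

We identify loops with their periodic extensions. A state in $\mathcal M_j$, $j\ge2$, is *moving* if $\bar m_2$ is not a point mass. The moving states form an open set.

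**Lemma 7 (Local clock).** Let $j\ge2$, and suppose $M_j^X(a)=M_j^Y(b)$ is moving. For all sufficiently small $|h|$ and $|h'|$, the equality $M_j^X(a+h)=M_j^Y(b+h')$ implies $h=h'$.

*Proof.* Choose a neighborhood $U$ of the common value of $m_1$ such that $w:=\bar m_2(U^c)>0$. Both paths $m_1$ stay in $U$ near the given times. By (2), the masses of $U^c$ at the shifted times are $e^{-h}w$ and $e^{-h'}w$. ∎

**Lemma 8 (Visit formula).** Let $j\ge2$, and let $X$ and $Y$ be streams. There is a $\sigma$-finite measure $\sigma$ on $\mathcal M_j$ such that, for either stream and every Borel $w\ge0$ that vanishes at its non-moving times,
$$
\int w(s)\,ds=\int\sum_{s:\,M_j(s)=y}w(s)\ \sigma(dy).
\tag{4}
$$
In particular, the moving times mapped into a $\sigma$-null set form a Lebesgue-null set. If two such integrable weights $w_X$ and $w_Y$ have equal pushforwards under $M_j^X$ and $M_j^Y$, then
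$$
\sum_{s:\,M_j^X(s)=y}w_X(s)=\sum_{s:\,M_j^Y(s)=y}w_Y(s)<\infty\qquad\text{for $\sigma$-almost every }y.
\tag{5}
$$

*Proof.* Let $\Omega$ be the disjoint union of the moving times of the two streams, and regard $M_j$ as a map on $\Omega$. By Lemma 7 this map is locally injective. Moreover, $s'-s$ is locally constant on $\{(s,s'):M_j(s)=M_j(s')\}$, so it takes countably many values there.

Cover $\Omega$ by countably many compact intervals $I_k$ on which $M_j$ is injective. Let $\sigma_k$ be the image of Lebesgue measure on $I_k$, and let $R_k=M_j(I_k)$. Over $R_k\cap R_l$, the bijection between the two parameter sets is a translation on each of countably many Borel pieces. Hence $\sigma_k=\sigma_l$ on $R_k\cap R_l$, and these measures glue to a measure $\sigma$ on $\bigcup_kR_k$.

Formula (4) holds when $w$ is supported in one $I_k$, and follows in general by summation. It identifies the two sums in (5) as densities of the two pushforwards with respect to $\sigma$, which proves (5). ∎

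A state $p\in\mathcal M_\ell$ has a *unique past* if all streams with $M_\ell(0)=p$ agree almost everywhere on $(-\infty,0]$. The next lemma is the main step of the upper bound.

**Lemma 9 (Recurrent states).** Let $r\ge0$ be an integer and $\ell\ge19r+19$. Suppose that $p\in\mathcal M_\ell$ is the base of an $\ell$-loop of length at most $2^r$. Then $p$ has a unique past, or the support of its measure $\bar m_2$ has TV-diameter at most $\exp(-2^r)$.

*Proof.* We may assume that $p$ is moving and does not have a unique past. For $j\le\ell$, let $\Gamma_j$ be the range of $M_j$ along the given loop. At every state of $\Gamma_{j+1}$, the measure $\bar m_{j+1}$ has support $\Gamma_j$. In particular, every state of $\Gamma_j$ is moving when $j\ge2$.

Call a $j$-loop *admissible* if its base lies in $\Gamma_j$, and let $\lambda_j$ be the infimum of the lengths of admissible $j$-loops. Then $\lambda_j\le\lambda_{j+1}$ and $\lambda_\ell\le2^r$. By Lemma 6,
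$$
\text{the range of $M_j$ along any admissible $(j+1)$-loop is exactly $\Gamma_j$.}
\tag{6}
$$
Taking $j=1$ shows that $\Gamma_1$ has TV-diameter at most $\lambda_2$. It remains to bound $\lambda_2$.

**Step 1: Return times halve.** Let $2\le j<\ell$. We claim that $M_j$ is not injective on the period $[0,c)$ of any admissible $(j+1)$-loop $C$.

Otherwise $M_j^C$ is a homeomorphism from $\mathbb R/c\mathbb Z$ onto $\Gamma_j$. Any stream $Y$ with $M_\ell^Y(0)=p$ has $M_j^Y(s)\in\Gamma_j$ for $s\le0$. Thus $M_j^Y(s)=M_j^C(\vartheta(s))$ for a continuous map $\vartheta$ into $\mathbb R/c\mathbb Z$. By Lemma 7, $\vartheta(s)-s$ is locally constant, and hence constant. Since $p$ determines $\vartheta(0)$, it determines $m_1^Y$ on $(-\infty,0]$. Then $p$ has a unique past, a contradiction.

A repeated state splits the period into two admissible $j$-loops. Therefore
$$
\lambda_j\le\lambda_{j+1}/2\qquad(2\le j<\ell).
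\tag{7}
$$

In Steps 2–4 we prove
$$
128\lambda_j\le(128\lambda_{j+9})^{3/2}\qquad(2\le j\le\ell-9).
\tag{8}
$$
Suppose that (8) fails for some $j$, and put $A=4\lambda_{j+9}$. Then $\lambda_j>0$ and $2A^3<\lambda_j^2$.

**Step 2: Short loops have commensurable lengths.** Let $j+1\le i\le j+7$. We show that the lengths of the admissible $i$-loops of length at most $A$ generate a group $u_i\mathbb Z$ with
$$
u_i\ge\lambda_{i-1}.
\tag{9}
$$

Fix an admissible $(i+1)$-loop $C$ of length $c\le A$. Let $W$ be any admissible $i$-loop of length $a\le A$. By (6), we can shift $C$ so that its memory $M_i$ starts at the base of $W$. Let $n_W(y)$ and $n_C(y)$ count the visits of $M_{i-1}$ to $y$ in one period. They vanish outside $\Gamma_{i-1}$. On $\Gamma_{i-1}$ they are integers in $[1,A/\lambda_{i-1}]$, because consecutive visits delimit admissible $(i-1)$-loops.

By (3), we may apply (5) to the weights $e^s/(e^a-1)$ on $[0,a)$ and $e^s/(e^c-1)$ on $[0,c)$. This gives, for $\sigma$-almost every $y\in\Gamma_{i-1}$,
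$$
e^{-A}\,\frac{e^a-1}{e^c-1}\ \le\ \frac{n_W(y)}{n_C(y)}\ \le\ e^{A}\,\frac{e^a-1}{e^c-1}.
$$
For two such states $y$ and $y'$,
$$
|n_W(y)n_C(y')-n_W(y')n_C(y)|\le(1-e^{-2A})\frac{A^2}{\lambda_{i-1}^2}\le\frac{2A^3}{\lambda_j^2}<1.
$$
The left side is an integer, so $n_W/n_C$ is almost everywhere constant. By (4), the integrals of $n_W$ and $n_C$ are $a$ and $c$. The constant is therefore $a/c$.

Choose a value $v$ that $n_C(M_{i-1}^C(s))$ takes on a set of times of positive measure. This choice does not depend on $W$. Then $av/c$ is a value of $n_W$, so $a\in(c/v)\mathbb Z$. Since $v\le c/\lambda_{i-1}$, claim (9) follows.

**Step 3: A polynomial relation.** For the same $i$, we show that $e^{u_i}$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$ and degree less than $2\lambda_{i+2}/u_i$.

Take an admissible $(i+2)$-loop $X$ of length $a<2\lambda_{i+2}$. By Step 1, there are $s_0<s_1<s_0+a$ with $M_{i+1}(s_0)=M_{i+1}(s_1)$. The shifts $X^0=X(s_0+\cdot)$ and $X^1=X(s_1+\cdot)$ are admissible $(i+1)$-loops with the same base and the same length.

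Their paths $M_i$ are not identical. If they were, $X$ would have both $s_1-s_0$ and $a-(s_1-s_0)$ as periods. One of these is at most $a/2<\lambda_{i+2}$, contrary to the definition of $\lambda_{i+2}$.

The two paths therefore differ on an open set of times. By (3) and Lemma 8, there is a state $y\in\Gamma_i$ whose sets of visit times $V_0,V_1\subset[0,a)$ satisfy
$$
V_0\ne V_1,\qquad\sum_{s\in V_0}e^s=\sum_{s\in V_1}e^s.
\tag{10}
$$
Both sets are nonempty, and they are finite because $\lambda_i>0$.

For $s\in V_0$ and $s'\in V_1$, follow $X^0$ on $[0,s]$ and then $X^1$ on $[s',a]$. The result is an admissible $i$-loop of length $a+s-s'\le2a\le A$. Both this length and $a$ lie in $u_i\mathbb Z$, so $s-s'\in u_i\mathbb Z$. All elements of $V_0\cup V_1$ are thus congruent modulo $u_i$. Dividing (10) by its smallest term gives the required polynomial.

**Step 4: Contradiction.** Put $q=e^{u_{j+1}}>1$. By Step 3, $q$ is an algebraic integer of degree $D<2\lambda_{j+3}/u_{j+1}$. Every admissible $(j+7)$-loop is an admissible $(j+1)$-loop, so $k=u_{j+7}/u_{j+1}$ is an integer. By (9) and (7),
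$$
u_{j+7}\ge\lambda_{j+6}\ge8\lambda_{j+3},
$$
and hence $k>4D$. Lemma 13 gives a conjugate $q'$ of $q$ with $|q'|^k\ge2^{k/(4D)}>2$.

On the other hand, Step 3 with $i=j+7$ shows that $q^k$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. So is its conjugate $(q')^k$. Every root of such a polynomial has modulus less than $2$. This contradiction proves (8).

**Step 5: Iteration.** Applying (7) $r+8$ times gives $128\lambda_{\ell-r-8}\le1/2$. We then apply (8) $2r+1$ times, ending at level $\ell-19r-17\ge2$. Therefore
$$
\lambda_2\le2^{-(3/2)^{2r+1}}\le\exp(-2^r).\qquad∎
$$

### A.2 Proof of Theorem 1

Put $\ell=L-1$ and $\varepsilon=\exp(-2^r)$. Since $m_L^X(0)=m_L^Y(0)$, the measure $e^s\mathbf 1\{s\le0\}\,ds$ has the same pushforward under $M_\ell^X$ and $M_\ell^Y$.

Fix $s\le0$, let $p=M_\ell^X(s)$, and let $\Gamma$ be the support of $\bar m_2^X(s)$. We first show that
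$$
m_1^X(s),\ m_1^Y(s)\in\Gamma.
\tag{11}
$$
Consider the closed set of states in $\mathcal M_\ell$ with $\bar m_2(\Gamma)=1$. For any stream, the times spent in this set form a closed initial segment of $\mathbb R$. For $X$ the segment contains $(-\infty,s]$. Equality of the pushforwards shows that the same is true for $Y$, which proves (11).

If $p$ is not moving, then $\Gamma$ is a point and $m_1^X(s)=m_1^Y(s)$. Otherwise, let $V_X,V_Y\subset(-\infty,0]$ be the sets of times at which the two streams visit $p$. Restrict the pushforwards to moving states and apply Lemma 8. Outside a null set of times $s$,
$$
0<\sum_{u\in V_X}e^u=\sum_{u\in V_Y}e^u<\infty.
\tag{12}
$$
Let $b_X$ and $b_Y$ be the maxima of these closed sets. By Lemma 9, one of the following cases holds.

*Case 1: $\Gamma$ has TV-diameter at most $\varepsilon$.* Then (11) gives the required bound.

*Case 2: $p$ has a unique past.* Then $V_X-b_X=V_Y-b_Y$, so (12) gives $b_X=b_Y$. The streams agree almost everywhere before this time, and $m_1^X(s)=m_1^Y(s)$.

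*Case 3: no $\ell$-loop of length at most $2^r$ is based at $p$.* The bound is trivial if $e^s\le\varepsilon$, so assume $e^s>\varepsilon$. Distinct visits by either stream are more than $2^r$ apart. Hence $s=b_X$, and each sum in (12) exceeds its largest term by at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Since $m_1^X(s)=m_1^Y(b_Y)$,
$$
e^s\,\mathrm{TV}(m_1^X(s),m_1^Y(s))\le e^s\big(1-e^{-|s-b_Y|}\big)\le|e^s-e^{b_Y}|\le2\varepsilon.
$$

This proves the first assertion for almost every $s\le0$, and continuity extends it to every $s\le0$.

For the second assertion, divide $[0,1]$ into $k$ equal intervals. On each interval, the token marginals of $\mu_X$ and $\mu_Y$ have equal mass and are at TV-distance at most $4\varepsilon$. Coupling within the intervals gives $W_1(\mu_X,\mu_Y)\le1/k+4\varepsilon k$. For $k=\lceil1/(2\sqrt\varepsilon)\rceil$, this is at most $4\sqrt\varepsilon+4\varepsilon<7\sqrt\varepsilon$, since $\varepsilon\le1/e$. ∎

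### A.3 Proof of Theorem 2

Consider a finite alphabet in which each letter has a positive length. A word of total length $a$ tiles $[0,a]$ from left to right. A tile $[s,s+b]$ has *weight* $e^s(e^b-1)$. The *profile* of a word is the probability vector that assigns to each letter the total weight of its tiles, divided by $e^a-1$.

**Lemma 10 (Words with a common profile).** Let $\xi=1/N$ for an integer $N\ge100$. Let $J\le N$ and $a_1,\dots,a_J\in[\xi,1]$. There are an alphabet of at most $4J+8$ letters, with lengths in $[\xi^{13},1]$, and words $U_1,\dots,U_J,U_1'$ with the following properties.

(a) The words have lengths $a_1,\dots,a_J,a_1$, and they all have the same profile.

(b) The words $U_1$ and $U_1'$ differ in exactly four tiles, none of them last. These start at $s_k=s_0+\log(1+k\xi^6)$, $k=0,1,2,3$, with $s_0\ge0$. They read $\mathsf{ABBA}$ in $U_1$ and $\mathsf{BAAB}$ in $U_1'$, where $\mathsf A$ and $\mathsf B$ are letters of equal length.

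The pattern in (b) is the classical Prouhet–Thue–Morse cancellation. The main point is to obtain (a) for unrelated lengths $a_j$.

*Proof.* Set $\lambda=\xi^3$, $\omega=\xi^5$, $\beta=\xi^{13}$, and $R=\xi^{-4}$. Introduce a letter $\mathsf o$ of length $\beta$. We will use that the derivative of $\log(e^s-1)$ lies in $[1,1+1/s]$.

**Step 1: Cores and margins.** Define $c_j$ by $e^{c_j}-1=(e^{a_j}-1)/2$. Then $a_j/2\le c_j\le5a_j/8$. Put
$$
n_j=\lfloor c_j/\lambda\rfloor-1,\qquad\alpha_j=\log\frac{e^{c_j}-1}{e^{n_j\lambda}-1}.
$$
Since $\lambda\le c_j-n_j\lambda<2\lambda$ and $n_j\lambda\ge\xi/3$, we have $\lambda\le\alpha_j\le8\xi^2$.

The *core* $[\alpha_j,\alpha_j+n_j\lambda]$ carries exactly half the weight of $[0,a_j]$. Each of the two remaining *margins* has length at least $\lambda$. Tile each margin by copies of $\mathsf o$ followed by one new letter $g$ of length $b_g\in[\beta,2\beta)$. The share $p_g$ of this last tile in the weight of $[0,a_j]$ satisfies $b_g/2\le p_g\le3b_g/\xi$.

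**Step 2: Switches.** We construct a word $G$ of length $\lambda$. Inside $[0,\lambda]$, reserve $2J+1$ consecutive windows of length $\omega$. Assign one window $[w,w+\omega]$ to each margin letter $g$, and put $\Delta_g=2p_g(e^\lambda-1)$. Define $v_*$ by
$$
e^{w+\omega/4}(e^{Rb_g}-1)(e^{v_*}-1)=\Delta_g.
$$
The bounds $b_g\xi^3\le\Delta_g\le12b_g\xi^2$ give $\xi^7/4\le v_*\le12\xi^6$. Round down to $v=\beta\lfloor v_*/\beta\rfloor\ge\xi^7/5$, and choose $t$ so that
$$
e^t(e^{Rb_g}-1)(e^v-1)=\Delta_g.
\tag{13}
$$
Then $0\le t-(w+\omega/4)\le\beta(1+1/v)\le6\xi^6$.

Place the word $\mathsf o^{v/\beta}g^R$ starting at $t$. It lies in $[w+\omega/4,w+\omega/2]$. *Switching* it to $g^R\mathsf o^{v/\beta}$ transfers exactly $\Delta_g$ units of weight from $g$ to $\mathsf o$, by (13).

In the remaining window $[w,w+\omega]$, place the tiles $\mathsf{A,B,B,A}$, each of length $\xi^6/4$. They start at $w+\omega/4+\log(1+k\xi^6)$ for $k=0,1,2,3$. There are now $2J+5$ uncovered intervals in $[0,\lambda]$, each of length at least $\xi^6/4$. Fill each with one new letter. This defines $G$ and uses $4J+8$ letters in total.

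**Step 3: Balancing.** Obtain $G_j$ from $G$ by switching the two margin letters of $[0,a_j]$. Let $U_j$ consist of those margins, with $G_j^{n_j}$ filling the core. Write $\pi$ for the profile of $G$ and $\mathbf e_g$ for coordinate vectors. With sums over these two margin letters, the profile of $U_j$ is
$$
\frac12\Big(\pi+\sum_g2p_g(\mathbf e_{\mathsf o}-\mathbf e_g)\Big)+\sum_gp_g\mathbf e_g+\Big(\frac12-\sum_gp_g\Big)\mathbf e_{\mathsf o}=\frac{\pi+\mathbf e_{\mathsf o}}2.
$$
This does not depend on $j$. Obtain $U_1'$ by exchanging $\mathsf A$ and $\mathsf B$ in the first copy of $G_1$. The profile is unchanged because $e^{s_0}+e^{s_3}=e^{s_1}+e^{s_2}$. ∎

**Lemma 11 (Loops of prescribed lengths).** Let $\ell\ge0$, and let $\xi,J,a_1,\dots,a_J$ be as in Lemma 10. There are binary step inputs $Q_1,\dots,Q_J,Q_1'$, of lengths $a_1,\dots,a_J,a_1$, that are $\ell$-loops with a common base. Their constant pieces have length at least $\xi^{13^\ell}$, and
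$$
\int_0^{a_1}e^{2s}(Q_1-Q_1')\,ds\ge\xi^{2\cdot13^\ell-1}.
\tag{14}
$$
If $\ell\ge1$, then $Q_1$ and $Q_1'$ end with the same token.

*Proof.* Every input is a $0$-loop. For $\ell=0$, take $Q_j\equiv1$ and $Q_1'\equiv0$.

Suppose the statement holds for $\ell$, and apply Lemma 10. Apply the induction hypothesis with parameter $\xi^{13}$ to the lengths of the letters other than $\mathsf B$, listing $\mathsf A$ first. Assign the primed loop to $\mathsf B$. Each letter $g$ now represents an $\ell$-loop $Q_g$ of its own length, based at a common state $p$.

Let $\nu_g$ be the normalization of $\int e^u\,Q_g(u)\otimes\delta_{M_\ell(u)}\,du$ along this loop. Put $\nu=\sum_g\pi_g\nu_g$, where $(\pi_g)$ is the common profile of the words. Substitute the loops for the letters in one of these words, of length $a$, and run the resulting input from $(p,\nu)$. The memory $M_\ell$ returns to $p$ after each tile, and (2) gives
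$$
e^am_{\ell+1}(a)=\nu+(e^a-1)\sum_g\pi_g\nu_g=e^a\nu.
$$
Each word thus yields an $(\ell+1)$-loop based at $(p,\nu)$.

By Lemma 10(b), the integral in (14) is multiplied by
$$
e^{2s_0}-e^{2s_1}-e^{2s_2}+e^{2s_3}=4e^{2s_0}\xi^{12}\ge\xi^{12}.
$$
It is therefore at least $\xi^{12}(\xi^{13})^{2\cdot13^\ell-1}=\xi^{2\cdot13^{\ell+1}-1}$. The remaining assertions follow directly from the substitution. ∎

To prove Theorem 2, take $\ell=L$, $J=1$, $a_1=1$, and $\xi=1/100$. Let $X$ be the periodic extension of $Q_1$. Let $Y$ equal $X$ except on $(-1,0]$, where it follows $Q_1'$. By Lemma 6, both memories at time $0$ equal the common base. The integral in the theorem is at least $100e^{-2}\,10^{-4\cdot13^L}\ge2\cdot10^{-4\cdot13^L}$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal G_0$ consist of the continuous functions of $(x_n,\mathbf 1\{n=1\})$. Let $\mathcal G_{\ell+1}$ consist of the continuous functions of finitely many members $g\in\mathcal G_\ell$ and their prefix averages $n^{-1}\sum_{i\le n}g(x_1,\dots,x_i)$.

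Every member of $\mathcal G_L$ is a uniform limit of members of $\mathcal T_L^0$. To see this, give each intermediate quantity its own hidden coordinate. Attention computes the averages exactly, and all quantities remain in compact sets independent of $n$. The continuous maps can therefore be replaced, one layer at a time, by the ReLU approximations of Lemma 14(a).

**Lemma 12 (Limits of features).** For each $g\in\mathcal G_\ell$ there is a continuous function $\bar g$ on $\mathcal Z\times\mathcal M_\ell$ with the following property. If a sequence of contexts satisfies $n\to\infty$ and $\mu_x\to\mu_X$, then for every $t_0>0$,
$$
\max_{t_0n\le i\le n}\Big|g(x_1,\dots,x_i)-\bar g\big(x_i,M_\ell^X(\log(i/n))\big)\Big|\to0.
$$
The functions $\bar g$ are dense in $C(\mathcal Z\times\mathcal M_\ell)$.

*Proof.* The case $\ell=0$ is immediate. Suppose the statement holds for $g\in\mathcal G_\ell$. The first $t_0n$ terms contribute $O(t_0)$ to the sum below, and $t_0$ is arbitrary. Weak convergence therefore gives, for $t\in(0,1]$,
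$$
\frac1n\sum_{i\le tn}g(x_1,\dots,x_i)\ \to\ \int_{(0,t]\times\mathcal Z}\bar g(z,M_\ell^X(\log u))\,d\mu_X(u,z)=t\int\bar g\,dm_{\ell+1}^X(\log t).
$$
The convergence is uniform in $t$, since the increments of the left side are $O(|t-t'|+1/n)$. The prefix average of $g$ thus corresponds to $\int\bar g\,dm_{\ell+1}$. Continuous combinations preserve the property.

By density at level $\ell$, these integrals determine $m_{\ell+1}$. The functions at level $\ell+1$ therefore form an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives density. ∎

**Upper bound.** If $L<20$, then $\varepsilon_L>3$ and a constant model suffices. Assume $L\ge20$. Choose a countable family $g_1,g_2,\ldots\in\mathcal G_L$ that contains the following features:

- the average $1/n$ of the first-position indicator;
- the averages $n^{-1}\sum_i\varphi(1/i,x_i)$, for a dense set of $\varphi\in C([0,1]\times\mathcal Z)$;
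- features whose limits $\bar g$ are dense in $C(\mathcal Z\times\mathcal M_L)$.

We claim that, for some $k$,
$$
\max_{j\le k}|g_j(x)-g_j(y)|\le1/k\quad\Longrightarrow\quad\mathsf d(x,y)\le\varepsilon_L.
\tag{15}
$$
Otherwise choose a violating pair $x^k,y^k$ for each $k$. Along a subsequence, their lengths converge in $\mathbb N\cup\{\infty\}$. The first feature forces the two limits to agree.

If the limit is finite, we may assume that both contexts converge. The second group of features shows that their limits coincide, so $\mathsf d(x^k,y^k)\to0$.

If the limit is infinite, we may assume that the last tokens and the space-time measures converge. The limiting measures have Lebesgue time marginal, so they equal $\mu_X$ and $\mu_Y$ for some streams $X$ and $Y$. By Lemma 12, the limiting last tokens agree and $M_L^X(0)=M_L^Y(0)$. Theorem 1 with $r=\lfloor L/20\rfloor-1$ gives $\lim_k\mathsf d(x^k,y^k)<\varepsilon_L$.

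Both cases contradict the choice of the pairs, which proves (15). Now write $\mathbf g=(g_1,\dots,g_k)$ and define the Lipschitz function
$$
\psi(v)=\inf_y\big\{F(y)+2k\|F\|_\infty\|v-\mathbf g(y)\|_\infty\big\}.
$$
By (15), $F(x)-\omega_F(\varepsilon_L)\le\psi(\mathbf g(x))\le F(x)$ for every context $x$. Since $\psi\circ\mathbf g\in\mathcal G_L$, part (i) follows.

**Lower bound.** Fix $T\in\mathcal T_L$. For a binary step stream $X$, define the context $x^n$ by $x_i^n=X(\log(i/n))$. Call $t\in(0,1]$ *regular* if $t=1$ or $X$ is continuous at $\log t$.

We claim that there are continuous maps $\Psi_\ell$ on $\mathcal Z\times\mathcal M_\ell\times\mathbb T$, independent of $X$, such that
$$
h_i^\ell-\Psi_\ell\big(X(\log t),M_\ell^X(\log t),i\theta\big)\to0
\tag{16}
$$
whenever $n\to\infty$, $i\le n$, and $i/n$ tends to a regular $t$. This holds for $\ell=0$. All activations lie in compact sets independent of $n$. Suppose (16) holds for $\ell$, and consider a head (1) in the next layer.

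If $\kappa$ is summable, apply (16) at position $i-k$ for each fixed $k$. Dominated convergence shows that the head is asymptotic to a continuous function of $(X(\log t),M_\ell^X(\log t),i\theta)$. Its denominator is bounded away from zero because $\kappa(0)>0$.

If $\kappa\to\kappa_\infty>0$, divide the numerator and denominator by $i$. For continuous $\varphi$,
$$
\frac1i\sum_{j\le i}\kappa(i-j)\,\varphi(h,h_j^\ell)\ \to\ \kappa_\infty\iint\varphi\big(h,\Psi_\ell(z,y,\phi)\big)\,dm_{\ell+1}^X(\log t)(z,y)\,d\phi,
$$
where $d\phi$ is Haar measure on the closed subgroup generated by $\theta$. Indeed, (16) and bounded convergence allow us to replace $h_j^\ell$ by $\Psi_\ell$. The token and the memory are piecewise continuous in time, and Lemma 14(b) averages the phase on each short interval. The convergence is uniform for $h$ in a compact set, by equicontinuity, so we may substitute $h=h_i^\ell$. This proves (16) for $\ell+1$.

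Apply (16) at $t=1$ to the two streams of Theorem 2. It gives $T(x^n)-T(y^n)\to0$, whereas
$$
F_\star(x^n)-F_\star(y^n)\to\int_{-\infty}^0e^{2s}(X(s)-Y(s))\,ds\ge2\cdot10^{-4\cdot13^L}.
$$
Part (ii) follows from the triangle inequality. ∎

### A.5 Proof of Theorem 5

Let $X$ be either stream of Theorem 2, and let $x^n$ be as above. Define
$$
h^0(t)=f_0(X(\log t),0),\qquad h^{\ell+1}(t)=f_{\ell+1}\Big(\frac1t\int_0^t\delta_{h^\ell(u)}\,du,\ h^\ell(t)\Big).
$$
By induction, $h^\ell(t)$ is a fixed continuous function of $(X(\log t),M_\ell^X(\log t))$. Hence $h^L(1)$ is the same for both streams.

We may take all $K_\ell>0$. Divide distances in $H_\ell$ by $K_0\cdots K_\ell$, so that every $f_\ell$ is $1$-Lipschitz. The discrete and continuous activations at layer $\ell$ then form a set of diameter at most $D_\ell=2^{\ell+1}$. For $u\in(0,n]$, let $e_\ell(u)$ be the distance between $h^\ell_{\lceil u\rceil}$ and $h^\ell(u/n)$. Put
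$$
B_\ell=D_\ell+\int_0^ne_\ell(u)\,du.
$$

The stream has at most $1+10^{2\cdot13^L}\log n$ jumps in $[-\log n,0]$. Each jump contributes at most $1$ to $\int e_0$, and the first position contributes at most $2$. Thus $B_0\le10^{2\cdot13^L}(3+\log n)$.

Couple the discrete and continuous prefixes position by position up to $\lceil u\rceil$. Changing the continuous endpoint from $\lceil u\rceil$ to $u$ moves mass at most $1/\lceil u\rceil$. Therefore
$$
e_{\ell+1}(u)\le e_\ell(u)+\frac{B_\ell}{\lceil u\rceil},\qquad B_{\ell+1}\le(3+\log n)B_\ell.
$$
Since $e_0(n)=0$, returning to the original metric gives
$$
|T(x^n)-h^L(1)|\le\frac Kn\sum_{\ell<L}B_\ell\le\frac{2K\,10^{2\cdot13^L}(3+\log n)^L}{n}.
$$
The same count of jumps gives
$$
\Big|F_\star(x^n)-\int_{-\infty}^0e^{2s}X(s)\,ds\Big|\le\frac{10^{2\cdot13^L}(3+\log n)}n.
$$
Apply both estimates to the two streams and use the gap in Theorem 2. ∎

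## Appendix B. Helper Results

The following theorem is due to Dimitrov (2019). It is also presented in McKee and Smyth (2021).

**Lemma 13 (Schinzel–Zassenhaus bound).** A nonzero algebraic integer of degree $D$ that is not a root of unity has a Galois conjugate of modulus at least $2^{1/(4D)}$.

**Lemma 14 (Approximation and equidistribution).**

(a) ReLU networks with one hidden layer are uniformly dense in the continuous functions on any compact Euclidean set (Leshno et al., 1993).

(b) For $\theta\in\mathbb T$ and continuous $\varphi$, the average $k^{-1}\sum_{j=a+1}^{a+k}\varphi(j\theta)$ converges as $k\to\infty$, uniformly in $a$, to the Haar integral of $\varphi$ over the closed subgroup generated by $\theta$ (Kuipers and Niederreiter, 1974).
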